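# Quantile Crossing in Stochastic Approximation for Distortion Risk Measure Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation (SA) methods for Distortion Risk Measures (DRMs) run $N$ quantile trackers on one data stream. The Quantile-Function (QF) form of the DRM gradient integrates against the gaps between these trackers, and its existing analysis needs them to be in order. We ask when they are, and what the algorithm computes until then. Let the step-size be $\gamma_k=bk^{-\beta}$ and the grid mesh be $\delta\sim1/N$, and consider levels bounded away from $0$ and $1$. For $N\lesssim k\ll N^{1/\beta}$, the fraction of neighboring trackers in the wrong order follows the fractional part of $k\delta$, independently of the distribution. The last crossing occurs at a time asymptotic to $\big(\tfrac{6bM}{\pi^2\beta}N\log N\big)^{1/\beta}$, where $M$ is the largest density at the tracked quantiles. Crossing gives the decision variable a bias of order $N\gamma_k^2$, which we identify explicitly and which can oscillate with period $1/\delta$. Refining the grid can therefore slow the algorithm by a power of $k$. Deleting a discrete local time from the update removes this bias.

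## 1. Introduction

A DRM is a weighted integral of quantiles, so optimizing it by simulation requires information on a whole quantile function. Jiang, Heidergott, Hu, and Peng (2025) obtain this information from one Robbins–Monro tracker at each point of a grid of levels. Their QF-form uses the differences between neighboring trackers as integration weights, which avoids density estimation. Their mean squared error (MSE) bound is an SA error that does not depend on the grid size $N$, plus an integration error $O(N^{-2})$. This suggests that a finer grid costs only computation.

The differences can, however, be negative. A sample that falls between two trackers pushes them toward each other, and they may pass. Jiang et al. (2025) assume in their proofs that the trackers are ordered, and propose sorting and clipping them otherwise. Since a single tracker fluctuates on the scale $k^{-\beta/2}$, error bounds for individual trackers guarantee order only after about $N^{2/\beta}$ steps. We study the gaps directly, for the recursion as displayed in that paper.

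Our contributions are as follows:

- We prove a sawtooth law. On a fine grid, the fraction of crossed neighbors rises linearly from $0$ to $1$ over $1/\delta$ steps, drops to $0$, and repeats.
- We determine the time of the last crossing, including its constant. Its order is $(N\log N)^{1/\beta}$.
- We identify the bias that crossing causes in the QF-form. It shows that the SA and integration errors do not decouple for the unsorted recursion. With a suitable grid, or with one term deleted, the MSE is $O(k^{-\alpha})$ for $\alpha$ arbitrarily close to $1$, compared with the earlier $O(k^{-2/3})$.

Section 2 states the problem and Section 3 reviews earlier work. Sections 4 and 5 concern the trackers, and Section 6 concerns the decision variable. All proofs are in the appendices.

## 2. Problem Formulation & Preliminaries

Let $\Theta\subset\mathbb R^d$ be compact and convex. Under $\theta\in\Theta$, the observable $Y$ has distribution function $F(\cdot;\theta)$, density $f(\cdot;\theta)$, and quantile function $Q(\cdot;\theta)$. For a differentiable distortion function $w$, put $\phi(z)=w'(1-z)$. The DRM and the QF-form of its gradient are
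$$
\mathcal J(\theta)=\int_0^1Q(z;\theta)\phi(z)\,dz,\qquad
\nabla\mathcal J(\theta)=-\int_0^1\phi(z)\,\nabla_\theta F(q;\theta)\big|_{q=Q(z;\theta)}\,dQ(z;\theta).
$$

We use the grid $z_i=(i+1)\delta$, $i=0,\dots,N$, with $\delta=1/(N+2)$. Let $\mathbb E_k$ denote expectation given the history before the $k$-th sample. Given this history, $Y_k$ has law $F(\cdot;\theta_k)$. The trackers are
$$
q_{k+1,i}=q_{k,i}+\gamma_k\big(z_i-\mathbf 1\{Y_k\le q_{k,i}\}\big),\qquad \gamma_k=bk^{-\beta},\quad b>0,\ 0<\beta<1. \tag{1}
$$
Define the gap $g_{k,i}=q_{k,i}-q_{k,i-1}$ and the scaled gap $u_{k,i}=g_{k,i}/\gamma_k$. Pair $i$ is *crossed* at time $k$ if $g_{k,i}<0$. From (1),
$$
g_{k+1,i}=g_{k,i}+\gamma_k(\delta-\chi_{k,i}),\qquad
\chi_{k,i}=\mathbf 1\{Y_k\le q_{k,i}\}-\mathbf 1\{Y_k\le q_{k,i-1}\}. \tag{2}
$$
The pair is *hit* if $\chi_{k,i}\ne0$, in which case $\chi_{k,i}$ is the sign of the gap.

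Let $S_k$ be the score that accompanies $Y_k$, and let $\Pi_D$ denote projection onto $D$. Written with the sign that gives ascent, the QF-form algorithm is (1) together with
$$
\theta_{k+1}=\Pi_\Theta(\theta_k+\alpha_kG_k),\qquad
G_k=-S_k\sum_{i=1}^N\phi(z_i)\mathbf 1\{Y_k\le q_{k,i}\}\,g_{k,i},\qquad \alpha_k=ak^{-\alpha}. \tag{3}
$$

Fix a compact interval $K\subset(0,1)$ of positive length, and let $\mathcal I=\{i:z_{i-1},z_i\in K\}$. Throughout, $N$ is large, and $c,C$ are positive constants independent of $k$, $N$, and $i$.

**Assumption 1.** $Y$ takes values in $[0,1]$. On $[0,1]\times\Theta$, the density is $C^3$ and $0<c_f\le f\le C_f$. The initial values lie in $[0,1]$ and satisfy $|g_{1,i}|\le C\delta$.

The last condition holds, for example, when all trackers start from one point.

## 3. Related Literature

**Crossing of Recursive Quantile Estimators.** That separately updated trackers can cross is well known, and the literature concentrates on preventing it. Hammer, Yazidi, and Rue (2019) track conditional quantiles. Chen, Keilbar, and Wu (2025) smooth the indicator in (1) to make the estimates monotone. Ding, Gibbs, and Tibshirani (2025) report frequent crossings on forecasting data and add an isotonic projection that preserves calibration. For a single tracker, Chen, Keilbar, and Wu (2023) prove tail bounds, and Wei et al. (2025) treat the constant-step recursion as a periodic Markov chain on a lattice.

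**Optimization of DRMs.** Jiang et al. (2025) introduced (3). Cao, Hu, and Hu (2026) avoid a fine grid for piecewise polynomial distortions, in a black-box setting. Their estimators involve positive parts at tracked quantiles, as does the CVaR formula of Rockafellar and Uryasev (2000). Our modified update is of the same type.

To our knowledge, the frequency of crossing under (1), its duration, and its effect on (3) have not been determined before. Our tools include summation by parts as in Polyak and Juditsky (1992), the discrete Tanaka formula (see Perkowski and Prömel, 2015), and the change of variables that decouples two timescales (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006).

## 4. The Sawtooth Law: Crossing on a Fine Grid

In this section and the next, $\theta_k$ may be any adapted sequence in $\Theta$ that satisfies the stated assumptions. A constant sequence qualifies, and Theorem 3 verifies the assumptions for (3).

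**Assumption 2.** There are $\eta>0$ and $0<\nu<1/(2-\beta)$ such that $\mathbb E|\theta_{k+1}-\theta_k|\le Ck^{-\beta-\eta}$ for $k\ge N^\nu$.

Write $\{x\}$ for the fractional part of $x$, and let $B(x)=\{x\}(1-\{x\})$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $N\to\infty$ and $k=k_N$, with $\liminf k/N>0$ and $N\gamma_k\to\infty$.*

*(a) If $\{k\delta\}\to x\in(0,1)$, then the fraction of pairs in $\mathcal I$ that are crossed at time $k$ converges to $x$ in probability. Moreover,*
$$\max_{i\in\mathcal I}\mathbb E\big(u_{k,i}-x+\mathbf 1\{u_{k,i}<0\}\big)^2\to0.$$

*(b) For every continuous $\psi$,*
$$\delta\sum_{i\in\mathcal I}\psi(z_i)u_{k,i}^2-B(k\delta)\int_K\psi(z)\,dz\to0\quad\text{in }L^2.$$

Thus almost every gap is close to $x\gamma_k$ or to $(x-1)\gamma_k$. Both are much larger in size than the true quantile spacing, which is of order $\delta$.

For a constant step-size and a common starting point, (2) shows that $u_{k,i}$ is deterministic modulo $1$. With decreasing steps there is no exact lattice. The main point of the proof is that the deviations from it average out over the whole history, even as the step-size shrinks by a power of $N$.

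## 5. The Ordering Time: A Sharp Threshold

Once $\gamma_k$ is much smaller than $\delta$, crossing requires an unusual burst of hits. Let
$$T_N=\sup\{k:\ g_{k,i}<0\text{ for some }i\in\mathcal I\}.$$

**Assumption 3.** For some $\theta^*\in\Theta$, $\sup_{k\ge N}|\theta_k-\theta^*|\to0$ in probability as $N\to\infty$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $M=\max_{z\in K}f(Q(z;\theta^*);\theta^*)$. Then*
$$
\frac{T_N^{\beta}}{N\log N}\to\frac{6bM}{\pi^2\beta}\qquad\text{in probability.}
$$

The constant comes from an exponential martingale that tilts the hits by
$$
\tau(s)=-\log(1-e^{-s}),\qquad \int_0^\infty\tau(s)\,ds=\frac{\pi^2}{6},
$$
where $s$ is the rescaled time remaining before the crossing. Informally, a pair near the largest density crosses during $1/\gamma_k$ steps with probability about $\exp\{-\pi^2\delta/(6M\gamma_k)\}$, and there are about $N^{1/\beta}$ opportunities.

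## 6. The QF-Form: Bias from Crossing

We now return to the coupled recursions (1) and (3).

**Assumption 4.**
(a) $|S_k|\le C$ and $\mathbb E_k[S_k\mathbf 1\{Y_k\le y\}]=\nabla_\theta F(y;\theta_k)$ for all $y$.
(b) $\phi$ is Lipschitz, with support in the interior of $K$.
(c) $\nabla^2\mathcal J\preceq-\mu I$ on $\Theta$ for some $\mu>0$, and the maximizer $\theta^*$ is interior.
(d) $a>0$ and $1/2<\beta<\alpha<1$.

Put $c_i=\phi(z_i)-\phi(z_{i+1})$. Appendix A shows that
$$
G_k=G_k^0-S_k\Lambda_k,\qquad
G_k^0=-S_k\sum_ic_i(q_{k,i}-Y_k)^+,\qquad
\Lambda_k=\sum_i\phi(z_i)\,|q_{k,i-1}-Y_k|\,|\chi_{k,i}|. \tag{4}
$$
Here $\Lambda_k$ is a weighted local time at $Y_k$ of the path $i\mapsto q_{k,i}$. For ordered trackers it has at most one nonzero term. When the path zigzags, it visits $Y_k$ many times.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and fix $c_0>0$.*

*(a) For $k\ge c_0N$, recursion (3) satisfies*
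$$\mathbb E|\theta_k-\theta^*|^2\le C\big(\alpha_k+N^{-2}+N^2\gamma_k^4\big).$$

*(b) If $G_k$ is replaced by $G_k^0$ in (3), then $\mathbb E|\theta_k-\theta^*|^2\le C(\alpha_k+N^{-2})$ for all $k$.*

*(c) Recursion (3) satisfies Assumption 3. It satisfies Assumption 2 if $\alpha>2-2\beta$.*

For a horizon $k$, the choice $N\asymp k^\beta$ in (a) gives MSE $O(k^{-\alpha})$. The next theorem shows that the last term in (a) is attained when it dominates. Define
$$
H=-\nabla^2\mathcal J(\theta^*),\qquad
v=-\frac12\int_0^1\phi(z)\,\nabla_\theta f(y;\theta^*)\big|_{y=Q(z;\theta^*)}\,dz .
$$

**Theorem 4.** *Let Assumptions 1 and 4 hold with $\alpha>2-2\beta$. Let $N\to\infty$ and $k=k_N\ge c_0N$, with $N\gamma_k^2/\sqrt{\alpha_k}\to\infty$. Then recursion (3) satisfies*
$$
\frac{\theta_k-\theta^*}{N\gamma_k^2}-\int_0^\infty B\Big(k\delta-\frac{s\delta}{\alpha_k}\Big)e^{-sH}v\,ds\to0\qquad\text{in }L^2 .
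$$
*The integral equals $B(k\delta)H^{-1}v+o(1)$ if $N\alpha_k\to\infty$, and $\frac16H^{-1}v+o(1)$ if $N\alpha_k\to0$.*

Such sequences $k_N$ exist exactly when $\alpha>4\beta-2$. The exponents $(\alpha,\beta)=(0.99,0.71)$ used in the experiments of Jiang et al. (2025) satisfy both conditions on $\alpha$. When $N\alpha_k\to\infty$, the iterate leaves the optimum and returns to it, to leading order, every $N+2$ steps.

**Remark 1.** The vector $v$ need not vanish. Take
$$F(y;\theta)=y+\theta\sin2\pi y+\theta^2y(1-y)$$
for $\theta$ in a small interval around $0$, with $S=\partial_\theta\log f$. Let $\phi$ be a Lipschitz probability density, symmetric about $1/2$ and supported in $(1/4,3/4)$. By symmetry, $\mathcal J'(0)=0$ and $\mathcal J''(0)=-2\int\phi(z)z(1-z)\,dz<0$. Also $v=-\pi\int\phi(z)\cos2\pi z\,dz>0$. For $N+2=2k$, Theorem 4 gives
$$k^{2\beta-1}(\theta_k-\theta^*)\to\tfrac12b^2H^{-1}v\ne0 .$$
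With $(\alpha,\beta)=(0.95,0.6)$, the MSE is of order $k^{-0.4}$ on this grid. On the coarser grid $N\asymp k^{0.6}$ it is $O(k^{-0.95})$.

The bound $O(\gamma_k+\alpha_k^2\gamma_k^{-2}+N^{-2})$ of Jiang et al. (2025, Section 5) would give $O(k^{-0.6})$ on both grids. It therefore cannot hold uniformly in $N$ without a modification of the recursion, such as the sorting and clipping mentioned in their proofs. We make no claim about that modified algorithm.

## 7. Conclusions

Quantile trackers on a fine grid cross in a periodic pattern, and they become permanently ordered at a sharply determined time. The QF-form turns these crossings into an explicit bias, which disappears when the local time is deleted from the update.

Our results concern levels bounded away from $0$ and $1$, so Section 6 covers distortions that are constant near both endpoints. We have not determined the crossing frequency in the transitional range $k\asymp N^{1/\beta}$, or the bias of (3) when $N\gg k$.

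## Appendix A. Gradient Expressions

For real $x,x',y$, checking the possible orderings gives
$$
\mathbf 1\{y\le x'\}(x'-x)=(x'-y)^+-(x-y)^++|x-y|\,\big|\mathbf 1\{y\le x'\}-\mathbf 1\{y\le x\}\big|.
$$
Take $(x,x',y)=(q_{k,i-1},q_{k,i},Y_k)$, multiply by $\phi(z_i)$, and sum by parts. This gives (4). For large $N$, only levels in $K$ contribute, and $|c_i|\le C\delta$.

Let $\Psi(q;\theta)=\int_0^q\nabla_\theta F(y;\theta)\,dy$. Integration by parts gives $\nabla\mathcal J(\theta)=\int\Psi(Q(z;\theta);\theta)\,d\phi(z)$. Together with Assumption 4(a), this yields
$$
\mathbb E_kG_k^0=-\sum_ic_i\Psi(q_{k,i};\theta_k),\qquad
\nabla\mathcal J(\theta)=-\sum_ic_i\Psi(Q(z_i;\theta);\theta)+O(\delta). \tag{5}
$$
Let $I_{k,i}$ be the part of $[0,1]$ between $q_{k,i-1}$ and $q_{k,i}$. Then
$$
\ell_k:=-\mathbb E_k[S_k\Lambda_k]=-\sum_i\phi(z_i)\int_{I_{k,i}}|q_{k,i-1}-y|\,\nabla_\theta f(y;\theta_k)\,dy,
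\qquad |\ell_k|+\mathbb E_k|\Lambda_k|\le C\sum_{i\in\mathcal I}g_{k,i}^2. \tag{6}
$$

## Appendix B. Proofs of Theorems

Write $\|\cdot\|_p$ for the $L^p$ norm; constants may depend on $p$. An event at time $k$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-p})$ for every $p$, uniformly in $N$ and the grid indices. We omit the index $i$ when it is fixed.

The trackers stay in $[-b,1+b]$. Let $e_{k,i}=q_{k,i}-Q(z_i;\theta_k)$. For $z_i\in K$,
$$
F(q_{k,i};\theta_k)-z_i\ \text{ has the sign of }e_{k,i}\text{ and absolute value at least }c|e_{k,i}|. \tag{7}
$$
Let $\bar f_k$ be the average of $f(\cdot;\theta_k)$ between the two trackers of a pair, or its value there if they coincide. Then $\mathbb E_k\chi_k=\bar f_kg_k$ and $\mathbb E_k|\chi_k|=\bar f_k|g_k|$.

### B.1 Auxiliary Results

Let $a_j$ be $\gamma_j$ or $\alpha_j$. If a bounded nonnegative sequence satisfies $x_{j+1}\le(1-ca_j)x_j+a_jr$ for $k/2\le j<k$, then $x_k\le Cr+Ce^{-c'ka_k}$. We call this *iterating from $k/2$*.

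**Lemma 1.** *Let $p\ge2$. Let $X_j$ be bounded adapted vectors and $R_j\ge0$ adapted scalars. Suppose that, for $k/2\le j<k$,*

1. *$|X_{j+1}|\le|X_j+a_j\xi_j|$;*
2. *$\langle X_j,\mathbb E_j\xi_j\rangle\le-c|X_j|^2+R_j|X_j|$;*
3. *$a_j^{s-1}\mathbb E_j|\xi_j|^s\le R_j(|X_j|+R_j)^{s-1}$ for $s=2$ and $s=p$.*

*Then $\|X_k\|_p\le C(\max_j\|R_j\|_p+1/k)$. For large $k$, condition 3 holds whenever $R_j\ge\sqrt{a_j}(\mathbb E_j|\xi_j|^p)^{1/p}$.*

**Proof.** Use $|x+y|^p\le|x|^p+p|x|^{p-2}\langle x,y\rangle+C(|x|^{p-2}|y|^2+|y|^p)$ and then Young's inequality:
$$
\mathbb E_j|X_{j+1}|^p\le(1-pca_j)|X_j|^p+Ca_jR_j(|X_j|+R_j)^{p-1}\le(1-ca_j)|X_j|^p+Ca_jR_j^p .
$$
Take expectations and iterate from $k/2$. The last claim follows from $a_j^{s-1}\le a_j^{s/2}$. ∎

**Lemma 2.** *Let Assumption 1 hold, and let $\theta_k$ be any adapted sequence. For levels $z_i<z_l$ in $K$, put $h=z_l-z_i$.*

*(a) W.o.p., $q_{k,i},q_{k,l}\in[0,1]$.*

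*(b) For pairs in $\mathcal I$, $\|g_k\|_p\le C(\gamma_k+\delta)$. For each $\epsilon>0$, w.o.p.,*
$$ch-k^\epsilon\gamma_k\le q_{k,l}-q_{k,i}\le Ch+k^\epsilon\gamma_k. \tag{8}$$

*(c) Under Assumption 3, $\sup_{k\ge2N}\max_{z_i\in K}|q_{k,i}-Q(z_i;\theta^*)|\to0$ in probability.*

**Proof.** We apply Lemma 1 with $a_j=\gamma_j$ to $X_j=x_j-\Pi_Dx_j$, for a scalar process $x_j$ and an interval $D$. Condition 1 then holds with $\xi_j=(x_{j+1}-x_j)/\gamma_j$.

(a) Let $x_j$ be the tracker, and let $D\subset(0,1)$ be a compact interval containing $Q(K;\Theta)$. By (7), we may take $R_j=\sqrt{\gamma_j}$. Now apply Markov's inequality with large $p$.

(b) Take $x_j=q_{j,l}-q_{j,i}$ and $D=[h/C_f,h/c_f]$. When both trackers lie in $[0,1]$, we have $\mathbb E_j\xi_j=-\bar f_j(x_j-h/\bar f_j)$ and $h/\bar f_j\in D$. In all cases, $\mathbb E_j|\xi_j|^s\le C(h+|X_j|)$. Hence we may take
$$R_j=C\big(\gamma_j+\sqrt{\gamma_jh}+\mathbf 1\{\text{one of the two trackers is outside }[0,1]\}\big).$$
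With (a), this gives $\|X_k\|_p\le C(\gamma_k+\sqrt{\gamma_kh})$, and the moment bound follows. By Markov's inequality, for large $k$ and w.o.p.,
$$|X_k|\le k^{\epsilon/3}(\gamma_k+\sqrt{\gamma_kh})\le h/(2C_f)+k^\epsilon\gamma_k.$$
This proves (8).

(c) Let $x_j$ be the tracker, and let $D$ be the interval of radius $\epsilon$ around $Q(z_i;\theta^*)$. Choose $r>0$, independent of $i$, so that $Q(z_i;\theta)\in D$ when $|\theta-\theta^*|\le r$. Let $\sigma$ be the first $j\ge N$ with $|\theta_j-\theta^*|>r$, and multiply $X_j$ and $\xi_j$ by $\mathbf 1\{j<\sigma\}$. As in (a), $|X_k|\le\epsilon$ w.o.p. for $k\ge2N$. Take a union bound over $k$ and $i$, and use $\mathbb P(\sigma<\infty)\to0$. ∎

**Lemma 3.** *Let $\kappa_j=1-\gamma_j/\gamma_{j-1}=O(1/j)$. For any weights $t_j$, put $s_j=t_j-t_{j-1}+\kappa_jt_{j-1}$. Then*
$$
\sum_{j=m}^{n-1}t_j\chi_j=\delta\sum_{j=m}^{n-1}t_j+t_mu_m-t_{n-1}(1-\kappa_n)u_n+\sum_{j=m+1}^{n-1}s_ju_j. \tag{9}
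$$

**Proof.** By (2), $\chi_j=\delta+u_j-(1-\kappa_{j+1})u_{j+1}$. Multiply by $t_j$ and sum. ∎

### B.2 Proof of Theorem 1

For $j\le k+1$ we have $\delta\le\gamma_j$, so $\|u_j\|_p\le C$ by Lemma 2. All estimates below are uniform in $i\in\mathcal I$.

**The phase is deterministic.** We first show that
$$\mathbb E\,\mathrm{dist}(u_k-k\delta,\mathbb Z)\to0. \tag{10}$$
Let $m=\lceil2N^\nu\rceil$. Before the first hit, $|g_j|\le C\delta j^{1-\beta}$. The probability of a hit before time $m$ is therefore $O(\delta m^{2-\beta})=o(1)$. Without such a hit, $|u_m|\le C\delta m=o(1)$. By (9) with $t_j\equiv1$,
$$u_k\equiv(k-m)\delta+u_m+\sum_{j=m+1}^k\kappa_ju_j\pmod 1 .$$
It remains to show that the last sum tends to $0$ in $L^1$.

Put $f_j=f(Q(z_i;\theta_j);\theta_j)$ and $t_j=\kappa_j/(\gamma_jf_j)=O(j^{\beta-1})$. Then
$$
\kappa_ju_j=t_j\chi_j-t_j(\chi_j-\mathbb E_j\chi_j)+t_j(f_j-\bar f_j)g_j. \tag{11}
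$$
The middle terms are martingale differences, with total variance at most $C\sum_{j>m}j^{2\beta-2}\gamma_j=o(1)$.

For the last terms, (7) and Assumption 2 give, for $j\ge N^\nu$,
$$\mathbb Ee_{j+1}^2\le(1-c\gamma_j)\mathbb Ee_j^2+\gamma_j^2+Cj^{-\beta-\eta}.$$
Iterating gives $\mathbb Ee_j^2\le C(\gamma_j+j^{-\eta})$ for $j\ge m$. With Lemma 2, this implies $\|f_j-\bar f_j\|_2\le Cj^{-c}$. The last terms of (11) thus have total $L^1$ norm at most $C\sum_{j>m}j^{-1-c}=o(1)$.

For the first terms, apply (9) on the range $m<j\le k$. We have $\delta\sum t_j=O(\delta/\gamma_k)=o(1)$, and the boundary terms are $O(m^{\beta-1})$ in $L^1$. Since $\kappa_j/\gamma_j=(j^\beta-(j-1)^\beta)/b$,
$$|s_j|\le Cj^{\beta-2}+Cj^{\beta-1}|\theta_j-\theta_{j-1}|.$$
As $\Theta$ is bounded, Hölder's inequality with a high moment of $u_j$ gives $\mathbb E[|\theta_j-\theta_{j-1}||u_j|]\le Cj^{-\beta-\eta/2}$. Hence $\sum_{j=m+2}^k\mathbb E|s_ju_j|=o(1)$, which proves (10).

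**The gap is at most one step.** Let $W_j=(|g_j|-\gamma_j)^+$. Apart from the drift $\gamma_j\delta$ and the change of step-size, a hit decreases $W_j$ by $\min(W_j,\gamma_j)$. Also $|g_j|\min(W_j,\gamma_j)\ge\gamma_jW_j$. With Lemma 2(a), we obtain
$$\mathbb EW_{j+1}\le(1-c_f\gamma_j)\mathbb EW_j+C\gamma_j(\delta+1/j).$$
Iterating from $k/2$ gives $\mathbb EW_k=O(\delta+1/k)=o(\gamma_k)$, that is, $\mathbb E(|u_k|-1)^+\to0$.

**Identification of the limit.** Suppose that $\{k\delta\}\to x\in(0,1)$. By the two preceding steps, the distance from $u_k$ to the set $\{x-1,x\}$ tends to $0$ in probability. The moment bounds then give the display in (a).

For any fixed subinterval of $K$, the sum of $u_{k,i}$ over its pairs telescopes to $O(1/\gamma_k)=o(N)$. The fraction of its pairs that are crossed therefore tends to $x$, which proves (a). The average of $u_{k,i}^2$ over the subinterval tends to $(1-x)x^2+x(1-x)^2=B(x)$. Approximating $\psi$ by step functions and using the moment bounds proves (b) in this case.

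By passing to subsequences, it remains to prove (b) when $\mathrm{dist}(k\delta,\mathbb Z)\to0$. We have
$$\mathbb E_j(g_j-\gamma_j\chi_j)^2=g_j^2+\bar f_j\gamma_j^3(|u_j|-2u_j^2),\qquad |u|-2u^2\le\mathrm{dist}(u,\mathbb Z)-u^2 .$$
Fix $R>0$. For $k-R/\gamma_k\le j\le k$ we have $(k-j)\delta\to0$. Since (10) holds along every admissible sequence of times, $\mathbb E\,\mathrm{dist}(u_j,\mathbb Z)\to0$ uniformly in these $j$. Thus
$$\mathbb Eg_{j+1}^2\le(1-c_f\gamma_j)\mathbb Eg_j^2+o(\gamma_j^3).$$
Iteration gives $\limsup\mathbb Eu_k^2\le Ce^{-c_fR}$. Let $R\to\infty$. ∎

### B.3 Proof of Theorem 2

Fix $\zeta\in(0,1)$, and let $\epsilon>0$ be small depending on $\zeta$. Put $\lambda_j=\delta/\gamma_j$, and define $k_\pm$, up to rounding, by
$$k_\pm^\beta=(1\pm\zeta)\frac{6bM}{\pi^2\beta}N\log N,\qquad\text{so that}\qquad
\frac{\pi^2}{6M}\lambda_{k_\pm}\sim\frac{1\pm\zeta}{\beta}\log N .$$
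We show that $k_-\le T_N\le k_+$ with probability tending to $1$.

**Regular times.** Call $j$ *regular* if, for all $i\in\mathcal I$,
$$|\bar f_{j,i}-f(Q(z_i;\theta^*);\theta^*)|\le\epsilon,\qquad g_{j,i}\le N^{-1/2},\qquad u_{j,i}\ge-2 .$$
With probability tending to $1$, all $j\ge N^{1/\beta}$ are regular. The first condition follows from Lemma 2(c) and Assumption 3. The second holds w.o.p. by (8).

For the third, note that a nonnegative gap at time $l$ cannot fall below $-\gamma_l$ in one step, while a negative gap increases by at least $\gamma_l\delta$. Since $\gamma_l\le2\gamma_j$ for $l\ge j/2$, the event $u_j<-2$ forces
$$g_{\lceil j/2\rceil}\le-\gamma_j\delta(j/2-1)\le-cj^{1-\beta}\gamma_j.$$
This is excluded w.o.p. by (8). A union bound over $i$ and $j$ proves the claim.

**The martingale.** For deterministic tilts $t_j\ge0$, define
$$\rho_j=\log\mathbb E_je^{t_j\chi_j},\qquad L_n=\exp\sum_{j=m}^{n-1}(t_j\chi_j-\rho_j).$$
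This is a positive martingale with mean one. If $u_j<0$, then $\rho_j\le0$. If $u_j\ge0$, then
$$\rho_j=\log\big(1+\bar f_j\gamma_ju_j(e^{t_j}-1)\big). \tag{12}$$
For $A>0$ and a deadline $D$, put $\Gamma_j=A\sum_{l\le j}\gamma_l$ and $t_j=\tau(D-\Gamma_j)$. Since $\tau'=-(e^\tau-1)$ and $\kappa_j=o(\gamma_j)$, the coefficients in (9) satisfy
$$s_j=(A+o(1))\gamma_j(e^{t_j}-1)\qquad\text{whenever }\gamma_j=o(D-\Gamma_j). \tag{13}$$

**Upper bound.** Take $A=M+2\epsilon$. Consider the window of times $j$ with $\epsilon\le D-\Gamma_j\le1/\epsilon$, and let $m$ be its first time. Its length is $O(1/\gamma_m)=o(m)$.

Suppose that the window is regular. If $u_j\ge0$, then (12) and (13) give $\rho_j\le s_ju_j$ for $j>m$, and $\rho_m\le t_mu_m$ for $j=m$. The times with $-2\le u_j<0$ cost only a constant in (9), because $t_m+\sum s_j\le C$. Hence a crossing at a time $n$ in the window with $D-\Gamma_n\le2\epsilon$ implies
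$$\log L_n\ge\delta\sum_{j=m}^{n-1}t_j-C\ge\omega\lambda_n-C,\qquad
\omega:=\frac{1-\epsilon}{A}\int_{2\epsilon}^{1/\epsilon}\tau(s)\,ds .$$

Let $D$ range over $\epsilon\mathbb Z$. Then $O(k^{1-\beta})$ of the sets $\{n:\epsilon\le D-\Gamma_n\le2\epsilon\}$ cover $[k,2k]$. For $k\ge k_+$, the maximal inequality for $L$ gives
$$\mathbb P\big(\text{a crossing in }[k,2k],\text{ and all }j\ge N^{1/\beta}\text{ are regular}\big)\le CNk^{1-\beta}e^{-\omega\lambda_k}.$$
We have $Nk_+^{1-\beta}=N^{1/\beta+o(1)}$, and $\omega\to\pi^2/(6M)$ as $\epsilon\to0$. For small $\epsilon$, the sum of these bounds over $k=2^lk_+$, $l\ge0$, therefore tends to $0$.

**Lower bound.** Put $k=k_-$, $\lambda=\lambda_k\asymp\log N$, and $A=M-3\epsilon$. We use the pairs in $\mathcal I$ with $f(Q(z_i;\theta^*);\theta^*)\ge M-\epsilon$. There are at least $cN$ of them. A *trial* has two parts:

- A ramp: the times with $\lambda^{-3}\le D-\Gamma_j\le\log N$, with tilt $t_j=\tau(D-\Gamma_j)$.
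- A plateau: the next $\lfloor1/(4\delta)\rfloor$ times, with the tilt held at its last value $t_*$. Note that $e^{t_*}\sim\lambda^3$.

A trial lasts $N^{1+o(1)}$ steps. We can thus place $N^{1/\beta-1+o(1)}$ disjoint trials strictly inside $[k,(1+\epsilon)k]$.

Let $\sigma$ be the first time $j\ge k$ that is irregular or has a crossed pair in $\mathcal I$. For each chosen pair and trial, let $L$ be the terminal value of the martingale, using only factors with $j<\sigma$. Then $\mathbb EL=1$.

For $j<\sigma$ we have $0\le g_j(e^{t_j}-1)\le CN^{-1/2}\lambda^3$. By (12),
$$\rho_j\ge(M-2\epsilon-o(1))\gamma_j(e^{t_j}-1)u_j.$$
Thus $s_ju_j-\rho_j\le0$ on the ramp, by (13). On the plateau, $s_j=\kappa_jt_*$, so $s_ju_j-\rho_j\le-c\gamma_k\lambda^3u_j$.

The initial term of (9) is $o(1)$, since $t_m=O(1/N)$ and $u_m\le N^{-1/2}/\gamma_m$. The terminal term is at most $t_*=O(\log\lambda)$, since $(1-\kappa_n)u_n\ge u_{n-1}-1\ge-1$. Finally,
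$$\delta\sum t_j\le(1+\epsilon+o(1))\frac{\lambda}{A}\int_0^\infty\tau(s)\,ds+\frac{t_*}{4}.$$
For small $\epsilon$, these estimates give the pathwise bound
$$
\log L\le\frac{1-\zeta/2}{\beta}\log N-c\gamma_k\lambda^3\sum_{j\in\text{plateau},\ j<\sigma}u_j. \tag{14}
$$

Suppose that $\sigma>(1+\epsilon)k$. A hit at a plateau time $l$ then causes no crossing, so $u_l\ge1-\delta$. If $j$ is a plateau time whose next hit is at $l\ge j$, then
$$g_j\ge(1-\delta)\gamma_l-\gamma_j/4\ge\gamma_j/2.$$
Thus $u_j\ge1/2$ up to the last hit on the plateau. After that hit, or throughout if there is none, the successive values of $u_j$ are at least $0,\delta,2\delta,\dots$. The sum in (14) is therefore at least $cN$. Since $\gamma_k\lambda^3N\sim\lambda^2\gg\log N$, every $L$ is at most $1/2$ on this event.

Let $\bar L$ be the average of these $N^{1/\beta+o(1)}$ variables. Variables from different trials are uncorrelated, by the martingale property. Before $\sigma$, the gaps of different pairs are disjoint intervals, so $\chi_{j,i}\chi_{j,i'}=0$. Consequently,
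$$\mathbb E_j\big[e^{t_j\chi_{j,i}}e^{t_j\chi_{j,i'}}\big]\le\mathbb E_je^{t_j\chi_{j,i}}\ \mathbb E_je^{t_j\chi_{j,i'}}.$$
The product of two distinct martingales from the same trial is thus a supermartingale, and their covariance is nonpositive. By (14) and $\mathbb EL=1$, we have $\mathbb EL^2\le N^{(1-\zeta/2)/\beta}$. Hence
$$\mathbb P\big(\sigma>(1+\epsilon)k\big)\le\mathbb P(\bar L\le1/2)\le4\operatorname{Var}\bar L\le N^{-\zeta/(2\beta)+o(1)}\to0 .$$
Since the probability of an irregular time tends to $0$, a crossing occurs at or after $k_-$ with probability tending to $1$. ∎

### B.4 Proof of Theorem 3

Put $\Delta_k=\theta_k-\theta^*$ and $\varepsilon_k=N\gamma_k^2$. Write $\|e_k\|_p$ for $\max_{z_i\in K}\|e_{k,i}\|_p$. We work with $k\ge c_0N$, so that $\varepsilon_k=O(k^{1-2\beta})$. Each use of Lemma 1 needs bounds from time $k/2$ onward. This is harmless, because $c_0$ is arbitrary and there are finitely many uses.

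The same argument proves (b) on setting $\Lambda_k=\ell_k=\varepsilon_k=0$. The restriction on $k$ serves only to control these terms and is then dropped.

**The update is bounded.** Put $h_k=\delta+k^\epsilon\gamma_k$ with $0<\epsilon<\beta-1/2$. W.o.p., (8) holds for all pairs of levels in $K$. Every gap is then $O(h_k)$. Any two pairs that are hit by $Y_k$ have trackers within $O(h_k)$ of each other, and hence levels within $O(h_k)$. Thus $\Lambda_k$ has $O(Nh_k)$ nonzero terms. With (6), we get, w.o.p.,
$$|\Lambda_k|+|\ell_k|\le CNh_k^2\le C(\delta+k^{-c}). \tag{15}$$
Both quantities are always $O(N)=O(k)$, so $\|G_k\|_p\le C$. By (6) and Lemma 2, also $\|\ell_k\|_p\le C(\varepsilon_k+\delta)$.

**Preliminary rates.** Apply Lemma 1 to $e_{j,i}$ with step-size $\gamma_j$, using (7). This gives
$$
\|e_k\|_p\le C\sqrt{\gamma_k}+C\max_{z_i\in K,\ k/2\le j<k}\gamma_j^{-1}\big\|\mathbb E_j[Q(z_i;\theta_{j+1})-Q(z_i;\theta_j)]\big\|_p. \tag{16}
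$$
In particular, $\|e_k\|_p\le C(\sqrt{\gamma_k}+\alpha_k/\gamma_k)$. By (5),
$$|\mathbb E_kG_k-\nabla\mathcal J(\theta_k)|\le C\delta\Big(1+\sum_{z_i\in K}|e_{k,i}|\Big)+|\ell_k|. \tag{17}$$
Lemma 1 with step-size $\alpha_j$ now gives
$$\|\Delta_k\|_p\le C\Big(\sqrt{\alpha_k}+\delta+\varepsilon_k+\max_{k/2\le j<k}\|e_j\|_p\Big). \tag{18}$$

**Localization and part (c).** Let $D\subset\Theta$ be a ball of small radius $r$ around $\theta^*$. For $X_j=\theta_j-\Pi_D\theta_j$, strong concavity gives
$$\langle X_j,\nabla\mathcal J(\theta_j)\rangle\le-\mu|X_j|(|X_j|+r).$$
Lemma 1 therefore applies with
$$R_j=\big(|\mathbb E_jG_j-\nabla\mathcal J(\theta_j)|-\mu r\big)^++\sqrt{\alpha_j}(\mathbb E_j|G_j|^p)^{1/p}.$$
For $N$ large depending on $r$, the term $\mu r$ absorbs the $O(\delta)$ terms in (15) and (17). Hence $\|R_j\|_p\le Cj^{-c}$, with $c$ independent of $p$, and $|\Delta_k|\le2r$ w.o.p. A union bound over $k\ge N$ proves Assumption 3. It also follows that the projection in (3) is inactive w.o.p., so its contribution to the estimates below is negligible.

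For every $k$, (6) and Lemma 2 give $\mathbb E|\theta_{k+1}-\theta_k|\le C\alpha_k(1+N\gamma_k^2)$. If $\alpha>2-2\beta$, choose $\nu$ strictly between $1/(\alpha+\beta)$ and $1/(2-\beta)$. Then Assumption 2 holds with $\eta=\min(\alpha-\beta,\ \alpha+\beta-1/\nu)$. This proves (c).

**Improved tracking.** Let $\varrho_k=\sqrt{\gamma_k}+\delta+\varepsilon_k$. Taylor expansion and (17) bound the quantity maximized in (16) by
$$C\frac{\alpha_j}{\gamma_j}\big(\|\Delta_j\|_p+\|e_j\|_p+\varrho_j\big).$$
If $\|e_k\|_p=O(\varrho_k+(\alpha_k/\gamma_k)^n)$, then (18) and (16) give the same bound with $n+1$ in place of $n$. After finitely many rounds,
$$\|e_k\|_p+\|\Delta_k\|_p\le C\varrho_k. \tag{19}$$

**Decoupling the timescales.** Let $d_i=\nabla_\theta Q(z_i;\theta^*)$ and
$$U_k=\sum_ic_id_i\big(q_{k,i}-Q(z_i;\theta^*)\big).$$
Then $\|U_k\|_2\le C\varrho_k$ and $|U_{k+1}-U_k|\le C\gamma_k$. Since $\nabla_\theta Q=-\nabla_\theta F/f$, Taylor expansion gives
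$$\Psi(q_{k,i};\theta_k)-\Psi(Q(z_i;\theta_k);\theta_k)=d_i\big(z_i-F(q_{k,i};\theta_k)\big)+O(e_{k,i}^2+|\Delta_k|^2).$$
This also holds when $q_{k,i}\notin[0,1]$, because then $|e_{k,i}|\ge c$. By (5) and (19),
$$\mathbb E_kG_k=-H\Delta_k+\ell_k-\gamma_k^{-1}\mathbb E_k[U_{k+1}-U_k]+O_{L^2}(\delta+\varrho_k^2).$$

Set $Z_k=\Delta_k+(\alpha_k/\gamma_k)U_k$. The increment of $U_k$ cancels in the drift of $Z_k$, and we obtain
$$Z_{k+1}=(I-\alpha_kH)Z_k+\alpha_k(\ell_k+r_k+m_k).$$
Here the $m_k$ are martingale differences, bounded in $L^2$. The change of $\alpha_k/\gamma_k$ contributes $O_{L^2}(\varrho_k/(k\gamma_k))$ to the remainder $r_k$. Since $1/k\le C\alpha_k$,
$$\|r_k\|_2+\|Z_k-\Delta_k\|_2\le C\Big(\delta+\varrho_k^2+\frac{\alpha_k}{\gamma_k}\varrho_k\Big)\le C\big(\sqrt{\alpha_k}+\delta+k^{-c}\varepsilon_k\big).$$
The last step uses $\beta<\alpha<2\beta$.

Let $P_{j,k}=\alpha_j\prod_{l=j+1}^{k-1}(I-\alpha_lH)$. For $k/2\le j<k$, its norm is at most $C\alpha_ke^{-\mu\alpha_k(k-j)}$. Unrolling the recursion from $k/2$ gives
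$$
\Big\|\Delta_k-\sum_{k/2\le j<k}P_{j,k}\ell_j\Big\|_2\le C\big(\sqrt{\alpha_k}+\delta+k^{-c}\varepsilon_k\big). \tag{20}
$$
The bound on $\|\ell_j\|_2$ now proves (a), and the case $\ell_j=\varepsilon_j=0$ proves (b). ∎

### B.5 Proof of Theorem 4

The hypothesis gives $N\gamma_k\gg\sqrt{\alpha_k}/\gamma_k\to\infty$. Thus $\delta\ll\gamma_k\ll\varepsilon_k$, and the right-hand side of (20) is $o(\varepsilon_k)$.

For $k/2\le j\le k$, (6) and Lemma 2(a) give, w.o.p.,
$$\ell_j=-\frac12\sum_{i\in\mathcal I}\phi(z_i)g_{j,i}^2\Big[\nabla_\theta f(y;\theta^*)\big|_{y=Q(z_i;\theta^*)}+O\big(|g_{j,i}|+|e_{j,i}|+|\Delta_j|\big)\Big].$$
By Hölder's inequality, Lemma 2, and (19), the error terms contribute $o(\varepsilon_j)$ in $L^2$. By Theorem 3(c), Theorem 1(b) applies along every sequence of times $j\in[k/2,k]$. Therefore
$$\max_{k/2\le j\le k}\big\|\ell_j/\varepsilon_j-B(j\delta)v\big\|_2\to0 .$$

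Fix $R>0$. The terms of (20) with $k-j>R/\alpha_k$ contribute $O(e^{-\mu R}\varepsilon_k)$. For the other terms, $j/k\to1$, so
$$\varepsilon_j\sim\varepsilon_k,\qquad P_{j,k}=\alpha_k\big(e^{-\alpha_k(k-j)H}+o(1)\big).$$
After division by $\varepsilon_k$, they form a Riemann sum in $s=\alpha_k(k-j)$ for the stated integral over $[0,R]$. The discretization error tends to $0$, because $B$ changes by at most $\delta$ on each cell. Letting $R\to\infty$ proves the limit.

If $\delta/\alpha_k\to0$, the first special case follows because $B$ is bounded and Lipschitz. If $\delta/\alpha_k\to\infty$, the second follows by periodic averaging, since $\int_0^1B(x)\,dx=1/6$. ∎
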